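# Optimal moment estimation in Poisson PCA for matrix count data

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimators of Virta and Artemiou (2021) for the matrix Poisson log-normal model are functions of low-order sample moments. We determine the best accuracy available to *any* function of the sample moments up to a fixed order $K$ when the latent variation is large. The dimensions are fixed, the latent mean is bounded, the latent scale $\tau$ grows and the sample size is $n=\exp(t\tau^2)$. For almost all loadings, and all $t>0$ outside a finite set, we find the local minimax rate for the latent covariance matrix. Below a critical value of $t$ no moment estimator is consistent, although the full sample gives the rate $\tau^2/\sqrt n$. The original estimators are rate-optimal among moment estimators for full-rank, positively correlated vector data, while for matrices they can be improved. If the observed dimension is more than twice the latent one then, for almost all loadings, raising $K$ drives the critical value to zero exactly when one of the two loading spaces contains no positive vector.

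*Keywords:* Poisson log-normal distribution, Kronecker model, method of moments, minimax lower bound, zero-inflation

## 1 Introduction

Counts classified by two factors, such as abundances by area and period, often span several orders of magnitude. Virta and Artemiou (2021), abbreviated VA below, reduce the dimension of such data with the model

$$X\mid Z\sim \mathrm{Po}_{p_1\times p_2}\{\exp(\mu+U_1ZU_2')\},\qquad Z\sim\mathcal N_{d_1\times d_2}(0,\tau\Lambda_1,\tau\Lambda_2),\tag{1}$$

a Kronecker version of the distribution of Aitchison and Ho (1989). As the likelihood has no closed form, they estimate the parameters from sample moments of orders one and two, adding order three under zero-inflation, and prove root-$n$ consistency.

The constant in that rate can be very large. For a single cell with latent variance $\sigma^2$, the asymptotic variance derived by VA contains the term $\exp(4\sigma^2)$. They also found that the zero-inflated estimator needs much larger samples. One might hope to repair this with more moments, or with a better nonlinear way of combining them. Our objective is to find exactly how much such repairs can achieve.

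The closest earlier work is by Carron (2011). He computed the information carried by all moments of a univariate log-normal law, and showed that it decays exponentially in $\sigma^2$. That calculation uses the covariance matrix of the moments, and so describes the limit $n\to\infty$ at fixed $\sigma$. For $\log n$ proportional to $\sigma^2$, sums of exponentials have normal or stable limits (Bovier et al., 2002; Ben Arous et al., 2005; Kabluchko, 2011). Related sample size thresholds are given by Angeletti et al. (2011) and Chatterjee and Diaconis (2018).

These results show when a sample moment misses its expectation, but they do not bound the information in several moments taken together. The same few observations dominate many moments, so their errors might be made to cancel. Moreover, the sums are exact integers, and weak convergence says nothing about their last digits. A lower bound for arbitrary estimators needs a statement in total variation, and we are not aware of an earlier one for this problem.

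In this work we prove such a statement, for fixed dimensions, bounded $\mu$ and $\log n=t\tau^2$. For almost all loadings, and apart from finitely many values of $t$, it gives the optimal rate among all moment estimators of a given order. One consequence concerns full-rank, positively correlated vector data with largest latent variance $\sigma^2$. There, moment estimators of any fixed order need $n=\exp\{(2+o(1))\sigma^2\}$ observations, or $\exp\{(9/2+o(1))\sigma^2\}$ under zero-inflation, and the estimators of VA attain both thresholds. A less expected consequence is that moments of high order can lower the threshold in low-rank models, depending on the signs of the loadings.

Section 2 fixes the notation and the asymptotic regime, and Section 3 gives the main results. Sections 4 and 5 work them out for regular and zero-inflated data. Section 6 discusses their scope. All proofs are in the appendices.

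## 2 Notation and preliminaries

Write $x=\mathrm{vec}(X)$, $m=\mathrm{vec}(\mu)$, $p=p_1p_2$ and $d=d_1d_2$, where $1\le d_a\le p_a$ are known. Let $A_a=U_a\Lambda_a^{1/2}$, which we treat as an unconstrained $p_a\times d_a$ matrix, and let $A=A_2\otimes A_1$. Both models of VA have the form

$$w=m+\tau A\xi,\quad \xi\sim\mathcal N_d(0,I_d),\qquad y_j\mid w\sim\mathrm{Po}(e^{w_j}),\qquad x_j=\zeta_jy_j .$$

The $y_j$ are conditionally independent, and the $\zeta_j\sim\mathrm{Ber}(e^{\alpha_j})$ are independent of each other and of $(w,y)$. In the *regular* model $\alpha=0$, and in the *zero-inflated* model $\alpha\le0$ is unknown.

The parameter is $\theta=(\alpha,m,A_1,A_2)$ and the target is $\Sigma=\tau^2AA'$. The matrices $S_1,S_2$ estimated by VA are normalized partial traces of $\Sigma$, and $\Sigma=p_1(S_2\otimes S_1)/\mathrm{tr}(S_1)$. Estimating them is therefore equivalent to estimating $\Sigma$.

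For $k\in\mathbb N_0^p$ we use the multi-index notation $|k|=\sum k_j$, $k!=\prod k_j!$ and $\binom xk=\prod\binom{x_j}{k_j}$. Given a random sample $x_1,\dots,x_n$ of vectors, let

$$T_k=\sum_{i=1}^n\binom{x_i}{k},\qquad k\in\mathcal K=\{k:1\le|k|\le K\}.$$

Knowing $T=(T_k)$ is the same as knowing all mixed sample moments up to order $K$. A *moment estimator of order $K$* is any function of $T$, possibly randomized and depending on $n$. The logarithmic factorial moments and their sample versions are

$$\eta_k(\theta)=\sum_{j:k_j>0}\alpha_j+k'm+\tfrac12k'\Sigma k,\qquad \hat\eta_k=\log\{k!\max(T_k,1)/n\}.$$

Throughout, $t>0$ is fixed, $n\to\infty$ and $\tau^2=(\log n)/t$. Fix a reference point $\theta^0$, with $\alpha^0<0$ in the zero-inflated model, and let $\Gamma=A^0A^{0\prime}$. We work on $\Theta_n=\{\theta:\Delta(\theta,\theta^0)\le1\}$, where

$$\Delta(\theta,\tilde\theta)=\|\alpha-\tilde\alpha\|+\|m-\tilde m\|+\tau^2\sum_a\|A_a-\tilde A_a\| .$$

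On this set $\Sigma=\tau^2\Gamma+\mathcal O(1)$. We call $\delta_n$ the *optimal rate of order $K$* if both of the following hold.

(a) Some moment estimator of order $K$ has $\|\hat\Sigma-\Sigma\|=\mathcal O_p(\delta_n)$ uniformly on $\Theta_n$.

(b) For some $c>0$, every such estimator has $\liminf_n\sup_{\Theta_n}\mathrm P_\theta(\|\hat\Sigma-\Sigma\|\ge c\delta_n)\ge1/3$.

The reference point is *generic* if the entries of $A_1^0,A_2^0$ are algebraically independent over $\mathbb Q$. This excludes a Lebesgue null set. Generic points, and all points with $\Gamma$ invertible, satisfy

$$\Gamma h\ne0\quad\text{for all non-zero } h\in\mathbb Z^p.\tag{2}$$

Positive and negative parts of vectors are taken element-wise, and $e_j$ is the $j$th standard basis vector.

## 3 Limits of moment estimation

### 3.1 The information in the sample moments

Let $B=A^0/\sqrt t$. To each index $k$ we attach a threshold and an exponent,

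$$t_k=\frac12\sum_{j=1}^pk_j\,|(\Gamma k)_j|,\qquad r_k=\frac12\min_{z\in\mathbb R^d}\Big[\|z-B'k\|^2+\big\{1-\tfrac12\|z\|^2-k'(Bz)^-\big\}^+\Big].$$

Under (2) we have $t_k>0$ and $0\le r_k<1/2$, and $r_k>0$ exactly when $t>t_k$.

**Theorem 1.** *Assume (2) and that $t\ne t_k$ for all $k\in\mathcal K$. In either model, there are sequences $\varepsilon_{n,k}=n^{-r_k+o(1)}$, equal to one if $t<t_k$, such that the following hold for all $\theta_n,\tilde\theta_n\in\Theta_n$.*

*i) If $t>t_k$, then $\hat\eta_k-\eta_k(\theta_n)=\mathcal O_p(\varepsilon_{n,k})$ under $\theta_n$.*

*ii) If $\Delta(\theta_n,\tilde\theta_n)\to0$ and $\eta_k(\theta_n)-\eta_k(\tilde\theta_n)=o(\varepsilon_{n,k})$ for every $k\in\mathcal K$ with $t>t_k$, then the total variation distance between the laws of $T$ under $\theta_n$ and $\tilde\theta_n$ tends to zero.*

Part i) is a multivariate count version of known facts on sums of exponentials. The main content is part ii). Two nearby parameters that no single moment separates through its expectation cannot be separated by any joint function of the moments. In particular, the moments with $t_k>t$ contribute nothing to consistent estimation.

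The exponent has a closed form under positive dependence.

**Lemma 1.** *If $\Gamma$ has non-negative entries, then $t_k=k'\Gamma k/2$ and $r_k=\chi(t_k/t)$, where*

$$\chi(q)=\begin{cases}1/2-q,&q\le1/4,\\(1-\sqrt q)^2,&1/4\le q\le1,\\0,&q\ge1.\end{cases}$$

### 3.2 Covariance estimation

Call $\mathcal S\subset\mathcal K$ *identifying* if every first-order change of $\theta$ at $\theta^0$ that leaves the $\eta_k$, $k\in\mathcal S$, fixed also leaves $\Sigma$ fixed. This is a rank condition that does not depend on $n$. Below, $\mathcal S$ ranges over the identifying sets.

**Theorem 2.** *Let the reference point be generic and let $t\neq t_k$ for all $k\in\mathcal K$. Take $K\ge2$ in the regular model and $K\ge3$ in the zero-inflated model. The optimal rate of order $K$ is*

$$\delta_n=\min_{\mathcal S}\max_{k\in\mathcal S}\varepsilon_{n,k}=n^{-\rho_K+o(1)},\qquad \rho_K=\max_{\mathcal S}\min_{k\in\mathcal S}r_k<\frac12 .$$

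*A moment estimator of order $K$ that is uniformly consistent on $\Theta_n$ exists if and only if*

$$t>t_K^*:=\min_{\mathcal S}\max_{k\in\mathcal S}t_k>0 .$$

To compute $t_K^*$, one adds indices in increasing order of $t_k$ until the set becomes identifying. The next result shows that this threshold is caused by the reduction of the data to moments.

**Theorem 3.** *Let the reference point be generic. In either model and for every $t>0$, an estimator based on the full sample has $\|\hat\Sigma-\Sigma\|=\mathcal O_p(\tau^2/\sqrt n)$ uniformly on $\Theta_n$.*

Thus, for $t<t_K^*$, the full sample gives an error of order at most $(\log n)/\sqrt n$, while the error of every moment estimator of order $K$ stays bounded away from zero.

### 3.3 Moments of high order

We say that the model has a *size factor* if the column spaces of $A_1^0$ and $A_2^0$ both contain a vector with positive entries. The fitted loadings in VA's fish abundance example are of this kind, the leading one being nearly constant in both modes.

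**Theorem 4.** *The following hold in either model.*

*i) At a generic point with a size factor, $t_k\ge c|k|^2$ for some $c>0$. Hence $t_K^*$ is constant and positive for all large $K$.*

*ii) If $p>2d$, then at almost every point without a size factor,*

$$t_K^*\le K^{2-p/d+o(1)}\to0\qquad\text{as }K\to\infty .$$

*If $d=1$, this bound is an equality.*

Without a size factor, there are indices $k$ of high order for which $A'k$ almost vanishes. The product of intensities $\exp(k'w)$ is then far less variable than its factors, and $T_k$ concentrates at a much smaller sample size than the second moments do. Part ii) shows that there are enough such indices to recover $\Sigma$.

## 4 Examples

Let $\gamma$ be the largest entry of $\Gamma$ and $\gamma_0$ the smallest, so that the largest latent variance is $\sigma^2=\gamma\tau^2+\mathcal O(1)$. The regular estimators of VA are linear in $\hat\eta_k$ with $|k|\le2$. The largest threshold among the moments they use is $2\gamma$.

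**Corollary 1.** *Consider the regular model under the assumptions of Theorem 2, with $\gamma_0>0$. The optimal rate is $n^{-\chi(t_K^*/t)+o(1)}$, and the following hold for every $K\geq2$.*

*i) At all ranks, $2\gamma_0\le t_K^*\le2\gamma$.*

*ii) If $p_2=1$ and $d_1=p_1$, then $t_K^*=2\gamma$, and for $t>2\gamma$ the estimator of VA attains the optimal rate.*

*iii) If $d_1=d_2=1$ and $A_1^0=u$, $A_2^0=v$ have positive entries, then*

$$t_K^*=\tfrac12\max\{(u_{\max}+u_{\min})v_{\min},\ u_{\min}(v_{\max}+v_{\min})\}^2 .$$

The ratio $\gamma_0/\gamma$ can be arbitrarily close to one at any ranks. By i), the threshold $2\gamma$ of VA therefore cannot be lowered in the worst case.

At a given point it can be lowered considerably. In iii), suppose that the loadings in both modes vary by a factor of about two. Then $t_K^*$ is about $9/64$ of $2\gamma$. The optimal estimator uses only the covariances between the least variable cell and the cells in its row and column, and obtains the rest from the Kronecker structure.

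## 5 Zero-inflated data

The zero-inflated estimator of VA also uses the third factorial moment of each cell. The largest threshold among these is $9\gamma/2$.

**Corollary 2.** *Consider the zero-inflated model under the assumptions of Theorem 2.*

*i) If $p_2=1$, $d_1=p_1$ and $\gamma_0>0$, then $t_K^*=9\gamma/2$ for every $K\ge3$. For $t>9\gamma/2$, the estimator of VA attains the optimal rate, which is $n^{-\chi\{9\gamma/(2t)\}+o(1)}$.*

*ii) If $p_1,p_2\ge2$, then $t_K^*\le2\gamma$. If $\gamma_0>0$, also $t_K^*\ge2\gamma_0$.*

In the setting of i), zero-inflation raises the sample size needed by moment estimators to the power $9/4$. VA attribute their need for larger samples to the additional parameters. In the present regime the cause is the use of moments, since Theorem 3 covers both models. For proper matrices the third moments can be avoided, because covariances between distinct cells determine the variances.

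## 6 Discussion

We have determined how far the moment approach to Poisson PCA can be taken when the latent variation is large. With a size factor, the required sample size stays exponential in $\tau^2$, with an exponent that is bounded away from zero over all fixed orders. Since Theorem 2 allows arbitrary functions of $T$, it also applies to simulation-based methods that use sample moments as summary statistics.

The results are asymptotic and local, and they keep $K$ and the dimensions fixed. Locality strengthens the lower bounds. On the other hand, the general estimators behind Theorems 2 and 3 use a fixed neighbourhood of the reference loadings, and we do not propose them as practical procedures. Consistency refers to the absolute error in $\Sigma$, so below the threshold the relative error is at least of order $1/\log n$.

We have not treated the boundary values $t=t_k$, or the limit of $t_K^*$ when $p\le2d$ and there is no size factor.

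## Appendix A. Auxiliary results

The letters $c,C$ denote positive constants that do not depend on $n$ or on $\theta\in\Theta_n$, and $n$ is taken large. Lemmas 2, 3 and 6 assume the conditions of Theorem 1.

Let $L=\log n$ and $z=\xi/\sqrt L$, which has the density $f(z)=(L/2\pi)^{d/2}n^{-\|z\|^2/2}$. For bounded $z$,

$$w=m+LAz/\sqrt t=LBz+\mathcal O(1).\tag{3}$$

For a given $k\in\mathcal K$, define

$$b=B'k,\qquad V(z)=k'(Bz)^+,\qquad N(z)=k'(Bz)^-,\qquad J(z)=N(z)+\tfrac12\|z\|^2,$$

and let $\nu=\max\{V+(1-J)/2:J\le1\}\ge1/2$. Direct computation gives

$$V(z)-J(z)=\tfrac12\|b\|^2-\tfrac12\|z-b\|^2,\qquad J(b)=t_k/t.\tag{4}$$

Thus $2r_k=\min_z[\|z-b\|^2+\{1-J(z)\}^+]$, which is positive exactly when $t>t_k$. In that case the minimum may be restricted to $\{J\le1\}$, by moving $z$ towards $b$, and (4) gives

$$r_k=1+\|b\|^2/2-\nu.\tag{5}$$

Finally, define the measure $M(dz)=n^{1-N(z)}f(z)\,dz$ and the function

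$$G(a)=\int\min(1,n^{2V}/a^2)\,dM .$$

**Lemma 2.** *There is $a=a_{n,k}=n^{\nu+o(1)}$ with $G(a)=1$. With $v=n^{V}/a$, the following hold.*

*i) $G(a/R)\ge cR^c$ for $1\le R\le a$, and $G(Ra)\le CR^{-c}$ for $R\ge1$.*

*ii) $\int_{v>1}v\,dM\le C$ if $t>t_k$, and $\int_{v\le1}v\,dM\le C$ if $t<t_k$.*

*Proof.* By Laplace's method, $L^{-1}\log G(n^s)\to\max_z\{1-J+2\min(0,V-s)\}$. The limit is positive for $s<\nu$ and negative for $s>\nu$. As $G$ is continuous and non-increasing, $a$ exists.

Put $\psi_a=n^{-J}\min(1,n^{2V}/a^2)$. The definition of $\nu$ gives $\psi_a\le n^{-1+o(1)}\le n^{-1/2}$. For $0<\lambda\le1$ we have $V(\lambda z)=\lambda V(z)$ and $J(\lambda z)\le\lambda J(z)$, so

$$\psi_{a^\lambda}(\lambda z)\ge\psi_a(z)^\lambda\ge n^{(1-\lambda)/2}\psi_a(z).$$

Integration gives $G(a^\lambda)\ge\lambda^dn^{(1-\lambda)/2}$. For $\lambda\ge1$ these inequalities are reversed. Take $\lambda=1\mp\log R/\log a$ and use $\log a\asymp L$. This proves i), with the range $\sqrt a\le R\le a$ of the first bound following from monotonicity.

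For ii), note that by (4) the measure $v\,dM$ is a multiple of $\mathrm Q=\mathcal N_d(b,I_d/L)$.

If $t>t_k$, set $E_h=\{v>e^h\}$. Here $V(b)<\nu$, because $\nu\ge V(b)+\{1-J(b)\}/2$.

If $t<t_k$, set $E_h=\{v\le e^{-h}\}$. Here $V(b)>\nu$, because (4) gives $\nu\le1+V(b)-J(b)$.

In both cases $E_0$ is at distance at least $c$ from $b$, so $\mathrm Q(E_0)=\Phi(-s)$ with $s\ge c\sqrt L$. Since $V$ is Lipschitz, $E_0$ contains the $ch/L$-neighbourhood of $E_h$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighbourhood of a set of standard normal measure $\Phi(q)$ has measure at least $\Phi(q+r)$. Hence

$$\mathrm Q(E_h)\le\Phi(-s-ch/\sqrt L)\le e^{-sch/\sqrt L}\,\Phi(-s)\le \mathrm Q(E_0)/2$$

for a large enough constant $h$. On $E_0\setminus E_h$ we have $v\le e^h\min(1,v^2)$. Therefore $\int_{E_0}v\,dM\le2e^hG(a)=2e^h$. ∎

**Lemma 3.** *Under $\theta_n\in\Theta_n$, we have $T_k-\mathrm ET_k=\mathcal O_p(a_{n,k})$ if $t>t_k$, and $T_k=\mathcal O_p(a_{n,k})$ if $t<t_k$. Define*

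$$\varepsilon_{n,k}=a_{n,k}/n^{1+\|b\|^2/2}\qquad(t>t_k).\tag{6}$$

*Under the hypotheses of Theorem 1 ii), the two samples can be coupled so that $T_k-\tilde T_k=o_p(a_{n,k})$ for all $k\in\mathcal K$.*

*Proof.* Let $Y=\binom xk$. For $q=1,2$, we have

$$\mathrm E(Y^q\mid z)=\prod_{j:k_j>0}e^{\alpha_j}P_{qj}(e^{w_j}),$$

where $P_{qj}$ is a polynomial with non-negative coefficients and powers between $k_j$ and $qk_j$. Also $\mathrm P(Y\ne0\mid z)\le e^{-k'w^-}$.

Since $\mathrm EY^2\le n^C$, the Cauchy–Schwarz inequality gives a constant $C_0$ with $n\mathrm E(Y;\|z\|>C_0)\to0$. For $\|z\|\le C_0$, (3) yields

$$\mathrm P(Y\ne0\mid z)\le Cn^{-N},\qquad \mathrm E(Y^q\mid z)\le Cn^{-N}(av)^q.\tag{7}$$

For $R\ge1$, let $T^R$ be the part of $T_k$ contributed by observations with $\|z\|\le C_0$ and $v\le R$. By (7) and Lemma 2,

$$\mathrm P(T_k\ne T^R)\le CG(Ra)+o(1)\le CR^{-c}+o(1),\qquad \mathrm{Var}(T^R)\le CR^2a^2 .$$

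Similarly, $\mathrm ET^R\le CRa$ if $t<t_k$, and $|\mathrm ET_k-\mathrm ET^R|\le Ca$ if $t>t_k$. This proves the first claim.

Couple the two samples by using the same $z_i$, the same unit-rate Poisson processes, and the same uniform variables for the $\zeta_j$. With $\delta=\Delta(\theta_n,\tilde\theta_n)$, we have $\|w-\tilde w\|\le C\delta$ for $\|z\|\le C_0$.

Let $Y_+$ and $Y_-$ be generated from the element-wise maximum and minimum of $(w,\alpha)$ and $(\tilde w,\tilde\alpha)$. By monotonicity, $|Y-\tilde Y|^q\le Y_+^q-Y_-^q$. The formula for the conditional moments then gives

$$\mathrm E(|Y-\tilde Y|^q\mid z)\le C\delta\,n^{-N}(av)^q .$$

Consequently $\mathrm{Var}(T^R-\tilde T^R)\le C\delta R^2a^2$. If $t<t_k$, then $|\mathrm E(T^R-\tilde T^R)|\le C\delta Ra$. If $t>t_k$, then

$$|\mathrm E(T^R-\tilde T^R)|\le|\mathrm ET_k-\mathrm E\tilde T_k|+C\delta a+o(1)=o(a),$$

by (6) and the fact that $\mathrm ET_k=ne^{\eta_k}/k!\asymp n^{1+\|b\|^2/2}$. Let $n\to\infty$ and then $R\to\infty$. ∎

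The next two lemmas control the last digits of $T$. Let $\langle s\rangle$ be the distance from $s$ to the nearest integer. Let $\mathcal Z$ be the set of integer-valued polynomials on $\mathbb Z^p$ of degree at most $K$. These are the integer combinations of $\binom{y-o}{l}$, $|l|\le K$, for any fixed $o\in\mathbb Z^p$.

The first proof uses Weyl differencing, in the spirit of Green and Tao (2012). The second adapts the non-divergence argument of Margulis, as developed by Kleinbock and Margulis (1998).

**Lemma 4.** *Let $y$ have independent Poisson elements with means $\lambda_j\ge\lambda_0>0$. There is $c=c(K,p,\lambda_0)$ such that every real polynomial $Q$ of degree at most $K$ satisfies*

$$\mathrm E\langle Q(y)\rangle^2\ge c\min\Big[1,\ \inf_{P\in\mathcal Z}\mathrm E\{Q(y)-P(y)\}^2\Big],$$

*and every non-zero $P\in\mathcal Z$ satisfies $\mathrm EP(y)^2\ge c$.*

*Proof.* We first record an elementary fact. If $h$ is uniform on $\{1,\dots,H\}$, then

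$$\langle sh\rangle\ge c\min(1,H\langle s\rangle)\quad\text{with probability at least }c.\tag{8}$$

If $H\langle s\rangle\le1/2$, this follows from $\langle sh\rangle=h\langle s\rangle$. Otherwise $H\ge2$, and it follows from $|\mathrm Ee^{2\pi ish}|\le1/[H\sin\{\pi/(2H)\}]\le2^{-1/2}$.

Let $o_j=\lceil\lambda_j\rceil$ and $H_j=\lceil\sqrt{\lambda_j}\rceil$, and write $Q=\sum_lq_l\binom{y-o}l$. We claim that

$$\mathrm E\langle Q(y)\rangle^2\ge c\min\Big\{1,\ \max_l\langle q_l\rangle H^l\Big\}^2,\qquad H^l=\prod_jH_j^{l_j}.\tag{9}$$

Let $\epsilon^2$ be the average of $\langle Q\rangle^2$ over the box $0\le y_j-o_j\le(K+1)H_j$. By Stirling's formula, each point of the box has probability at least $c/\prod H_j$. So $\epsilon^2\le C\,\mathrm E\langle Q\rangle^2$, and we may assume that $\epsilon$ is small.

Take a term $l$ of $Q$ of the highest total degree. For each $j$, difference $Q$ a total of $l_j$ times in coordinate $j$, with independent steps uniform on $\{1,\dots,H_j\}$. Start at an independent point that is uniform on $0\le y_j-o_j<H_j$. The result equals $q_l$ times the product of the steps.

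Each of the $2^{|l|}$ evaluation points lies in the box and has probability function at most $1/\prod H_j$. Hence the distance of the result from the integers has mean square at most $C\epsilon^2$. Applying (8) to one step at a time gives $\langle q_l\rangle H^l\le C\epsilon$.

Deleting this term changes $\langle Q\rangle$ on the box by at most $C\epsilon$. We can therefore repeat the argument with the remaining terms, which proves (9).

Since $\mathrm E\binom{y-o}l^2\le CH^{2l}$, rounding the $q_l$ gives the first assertion. For the second, apply (9) to $P/(2q)$, where $q$ is a non-zero coefficient of $P$. ∎

Let $\mathrm E_w$ denote expectation when the $y_j$ are independent Poisson variables with means $e^{w_j}$.

**Lemma 5.** *Let $g$ range over a compact set of vectors in $\mathbb R^p$, for each of which the numbers $l'g$, $|l|\le K$, are distinct. There is $c>0$ such that, for all $w\in\mathbb R^p$, all $|k|\le K$ and all $Q=\sum_{|l|\le K}s_l\binom yl$ with $|s_l|\le1/2$,*

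$$\int_0^1\mathrm E_{w+ug}\langle Q(y)\rangle^2\,du\ge c\,e^{-k'w^-}\min\big(1,\ s_k^2e^{2k'w^+}\big).$$

*Proof.* Assume first that $w\ge0$, and write $\|P\|_u^2=\mathrm E_{w+ug}P(y)^2$. By Lemma 4, there is $c_0\le1$ such that distinct elements of $\mathcal Z$ are at least $2c_0$ apart in all these norms. The relatively open sets

$$O_P=\{u\in[0,1]:\|Q-P\|_u<c_0\},\qquad P\in\mathcal Z,$$

are therefore disjoint. There are two cases.

Suppose that no $O_P$ equals $[0,1]$. Each component $I$ of each $O_P$ then has an endpoint where $\|Q-P\|_u=c_0$. The function $u\mapsto\|Q-P\|_u^2$ is a linear combination of the exponentials $e^{ul'g}$, $|l|\le2K$.

We use the Turán–Nazarov inequality (Nazarov, 1994). If $F$ is a combination of $r$ exponentials with frequencies bounded by $\beta$, and $E$ is a measurable subset of an interval $I\subset[0,1]$, then

$$\sup_I|F|\le e^\beta(C|I|/|E|)^{r-1}\sup_E|F| .$$

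Thus there is $c_1\in(0,c_0)$ such that $\|Q-P\|_u<c_1$ on at most half of each component. So $\inf_P\|Q-P\|_u\ge c_1$ on a set of measure at least $1/2$, and by Lemma 4 the integral is at least $c$.

Suppose instead that $O_P=[0,1]$ for some $P=\sum_l z_l\binom yl$ with integer $z_l$. This $P$ is the nearest element of $\mathcal Z$ for every $u$. By Lemma 4 and Jensen's inequality, the integral is at least

$$c\int_0^1\Big\{\sum_l(s_l-z_l)\frac{e^{l'w}}{l!}e^{ul'g}\Big\}^2du\ \ge\ c'(s_k-z_k)^2e^{2k'w}\ \ge\ c's_k^2e^{2k'w}.$$

Here we used that the Gram matrix of the functions $e^{ul'g}$ is positive definite, uniformly in $g$.

For general $w$, let $D=\{j:w_j<0\}$. Each value $i\le k_D$ of the subvector $y_D$ has probability at least $ce^{-k'w^-}$. Binomial inversion gives

$$\tilde Q(y_{D^c}):=\sum_{i\le k_D}(-1)^{|k_D-i|}\binom{k_D}{i}Q(i,y_{D^c})=\sum_hs_{(k_D,h)}\binom{y_{D^c}}h .$$

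The weights are integers, so $\langle\tilde Q\rangle^2\le C\sum_i\langle Q(i,\cdot)\rangle^2$. Apply the first part to $\tilde Q$, which is simply the constant $s_k$ if $D^c$ is empty. ∎

**Lemma 6.** *If $\theta_n\in\Theta_n$ and the integer vectors $h_n$ satisfy $h_{n,k}=o(a_{n,k})$ for all $k\in\mathcal K$, then $d_{TV}(T,T+h_n)\to0$.*

*Proof.* For $s\in[-1/2,1/2]^{\mathcal K}$, let $\varphi(s)=\mathrm E\exp\{2\pi i\sum_k s_k\binom xk\}$. Choose $|s_0|\le1/2$ such that $e^{2\pi is_0}\varphi(s)=|\varphi(s)|$, and put $Q(x)=s_0+\sum_k s_k\binom xk$. All the $\zeta_j$ equal one with probability at least $c$, so

$$1-|\varphi(s)|=\mathrm E\{1-\cos2\pi Q(x)\}\ge8\,\mathrm E\langle Q(x)\rangle^2\ge c\,\mathrm E\langle Q(y)\rangle^2 .$$

By (2), there is a unit vector $z_0$ for which the numbers $l'Bz_0$, $|l|\le K$, are distinct. Lemma 5 then applies to $g=Az_0/\sqrt t$, uniformly on $\Theta_n$.

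The substitution $z\mapsto z+uz_0/L$ turns $w$ into $w+ug$, and $f(z+uz_0/L)\ge cf(z)$ for $\|z\|\le2$ and $u\in[0,1]$. Average over $u$ and use (3) and Lemma 5. As $M(\|z\|>2)\to0$, we obtain for every $k$

$$n\{1-|\varphi(s)|\}\ge c\int_{\|z\|\le2}\min(1,s_k^2n^{2V})\,dM\ge c\,G(1/|s_k|)-1 .$$

Lemma 2 i) now gives

$$|\varphi(s)|^{2n}\le C\exp\Big(-c\sum_k|a_{n,k}s_k|^c\Big).$$

By Parseval's identity, the probability function $P_T$ of $T$ satisfies

$$\sum_\ell\{P_T(\ell)-P_T(\ell-h_n)\}^2=\int|\varphi(s)|^{2n}\,|1-e^{2\pi is'h_n}|^2\,ds\le\frac{C\sum_k(h_{n,k}/a_{n,k})^2}{\prod_ka_{n,k}} .$$

By Lemma 3, for each $\epsilon>0$ there is a box with at most $C_\epsilon\prod_k a_{n,k}$ lattice points that contains $T$ and $T+h_n$ with probability at least $1-\epsilon$. The Cauchy–Schwarz inequality on this box finishes the proof. ∎

## Appendix B. Proofs of the main results

*Proof of Theorem 1.* Define $\varepsilon_{n,k}$ by (6) for $t>t_k$. It equals $n^{-r_k+o(1)}$ by (5). Lemma 3 gives $T_k/\mathrm ET_k=1+\mathcal O_p(\varepsilon_{n,k})$, which proves i).

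For ii), we combine the coupling with shift invariance, a standard device for lattice laws (see Röllin and Ross, 2015). By Lemma 3, there is $\kappa_n\to0$ such that $\kappa_na_{n,k}\to\infty$ and $T_k-\tilde T_k=o_p(\kappa_na_{n,k})$ for all $k$.

Let $W$ be independent of the samples and uniform on the integer points of $\prod_k[-\kappa_na_{n,k},\kappa_na_{n,k}]$. Lemma 6, applied to the worst shift in this box, shows that $d_{TV}(T,T+W)$ and $d_{TV}(\tilde T,\tilde T+W)$ tend to zero. Finally,

$$d_{TV}(T+W,\tilde T+W)\le\mathrm E\min\Big\{1,\ C\sum_k\frac{|T_k-\tilde T_k|}{\kappa_na_{n,k}}\Big\}\to0 .\qquad∎$$

*Proof of Lemma 1.* The formula for $t_k$ is immediate. We have $N(z)=\max_{0\le l\le k}(-l'Bz)$. Completing the square and shifting $z$ by $B'l$ gives

$$2r_k=\min_{0\le l\le k}\min_z\Big[\|z-B'(k-l)\|^2+\big\{1+\tfrac12\|B'l\|^2-\tfrac12\|z\|^2\big\}^+\Big].$$

For $l=0$, minimizing along the ray through $b$ gives $2\chi(\|b\|^2/2)=2\chi(t_k/t)$. Any other term is at least $2\chi\{\|B'(k-l)\|^2/2\}$. This is no smaller, because $\chi$ is non-increasing and the non-negativity of $\Gamma$ gives $\|B'(k-l)\|\le\|b\|$. ∎

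*Proof of Theorem 2.* The set $\mathcal K$ is identifying. Indeed, $\Sigma_{jl}=\eta_{e_j+e_l}-\eta_{e_j}-\eta_{e_l}$ for $j\ne l$. The same identity holds for $j=l$ in the regular model, while in the zero-inflated model $\Sigma_{jj}=\eta_{3e_j}-2\eta_{2e_j}+\eta_{e_j}$.

Put $\vartheta=(\alpha/\tau^2,m/\tau^2,A_1,A_2)$, which tends to $\vartheta^0=(0,0,A_1^0,A_2^0)$ on $\Theta_n$. Then $\eta_k=\tau^2F_k(\vartheta)$, where the polynomial $F_k$ does not depend on $n$. Write $F_{\mathcal S}=(F_k)_{k\in\mathcal S}$.

The minors of the Jacobians of $F_{\mathcal S}$ and $(F_{\mathcal S},AA')$ are polynomials in $A_1,A_2$ with rational coefficients. By genericity, both Jacobians have constant rank near $\vartheta^0$. The rank theorem leaves two possibilities.

- If $\mathcal S$ is identifying, then $AA'=\Psi(F_{\mathcal S})$ near $\vartheta^0$ for a smooth map $\Psi$.
- Otherwise, there is a smooth curve $\vartheta(s)$ with $\vartheta(0)=\vartheta^0$, along which $F_{\mathcal S}$ is constant and $AA'$ has a non-zero derivative at $s=0$.

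If $t>t_K^*$, take a set $\mathcal S$ attaining $\delta_n$ and let $\hat\Sigma=\tau^2\Psi(\hat\eta_{\mathcal S}/\tau^2)$. Theorem 1 i) gives (a). If $t<t_K^*$, then $\delta_n=1$ for large $n$, and the constant estimator $\tau^2\Gamma$ gives (a).

For (b), the set $\mathcal S_n=\{k:\varepsilon_{n,k}<\delta_n\}$ is not identifying. Take its curve, noting that only finitely many curves occur. Given $\kappa_n\downarrow0$, define $\tilde\theta_n$ by adding $\vartheta(\kappa_n\delta_n/\tau^2)-\vartheta^0$ to the rescaled version of $\theta^0$.

Then $\Delta(\theta^0,\tilde\theta_n)=\mathcal O(\kappa_n\delta_n)$. Since $F_k$ is linear in its first two arguments, the $\eta_k$ with $k\in\mathcal S_n$ are unchanged. The others change by $\mathcal O(\kappa_n\delta_n)=o(\varepsilon_{n,k})$, while $\Sigma$ changes by at least $c\kappa_n\delta_n$.

By Theorem 1 ii), every moment estimator errs by at least $c\kappa_n\delta_n/2$ with probability at least $1/2-o(1)$ under one of the two parameters. As $\kappa_n$ may tend to zero arbitrarily slowly, (b) follows. ∎

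*Proof of Theorem 3.* Let $M_i=\lceil e^{i\tau}\rceil$ for $i=1,2,3$. Consider the probabilities $\mathrm P(x_j\ge M_i)$, together with $\mathrm P(x_j\ge M_1,x_l\ge M_1)$ for the pairs with $\Gamma_{jl}^2<\Gamma_{jj}\Gamma_{ll}$. Regard them as a function of $e^\alpha$, $m/\tau$ and the corresponding entries of $AA'$.

If $R_i$ is an independent $\mathrm{Gamma}(M_i,1)$ variable, then $\mathrm P(y_j\ge M_i)=\mathrm P(w_j\ge\log R_i)$, and $\tau^{-1}\log R_i\to i$ in probability. The function therefore converges locally in $C^1$ to the one obtained by replacing the event $y_j\ge M_i$ with $w_j/\tau\ge i$.

The limiting Jacobian is block triangular, and we check that its blocks are invertible. A non-zero directional derivative of a weighted normal density is that density times a non-zero quadratic. It cannot integrate to zero over each of $[1,2]$, $[2,3]$ and $[3,\infty)$, so the block of each cell is invertible. The derivative of a bivariate normal orthant probability in the covariance is the density at the corner, which is positive.

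The function is thus bi-Lipschitz on a fixed ball, uniformly for large $n$. Minimum distance fitting to the empirical frequencies estimates these entries of $AA'$ at the rate $n^{-1/2}$.

For the remaining pairs, genericity implies that $(AA')_{jl}^2=(AA')_{jj}(AA')_{ll}$ identically, with a locally constant sign. These entries are estimated from the diagonal. Multiplying by $\tau^2$ proves the claim. ∎

*Proof of Theorem 4.* We drop the superscript from $A^0$.

For i), choose $z$ such that all entries of $Az$ are at least one. Then $|k|\le\|z\|\|A'k\|$, so $t_k\ge\|A'k\|^2/2\ge c|k|^2$. Only finitely many indices have $t_k\le t_3^*$, and the claim follows.

For ii), we first show that for almost every $A_1,A_2$,

$$\|A'h\|\ge c_\epsilon\|h\|^{1-p/d-\epsilon}\qquad\text{for all }\epsilon>0\text{ and all non-zero } h\in\mathbb Z^p.\tag{10}$$

We use Aka et al. (2018, Theorem 1.5 and Proposition 1.7). Let $\mathcal M$ be a connected analytic manifold of $d\times p$ matrices, and let $\beta$ be the maximum of $\dim \mathcal V/\max_{H\in\mathcal M}\dim(H\mathcal V)$ over the non-zero subspaces $\mathcal V\subset\mathbb R^p$. Their results state that, for almost every $H\in\mathcal M$ and every $\epsilon>0$, we have $\|Hh\|>\|h\|^{1-\beta-\epsilon}$ for all but finitely many integer $h$. They also state that the maximizing subspace of the largest dimension is unique.

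Take $\mathcal M$ to be an orbit of a full-rank $A_2'\otimes A_1'$ under right multiplication by the matrices $g_2\otimes g_1$ with $\det g_a>0$. Finitely many such orbits cover all full-rank pairs. By uniqueness, the maximizing subspace is invariant under this group, which acts irreducibly on $\mathbb R^p$. Hence $\beta=p/d$. Together with (2), this proves (10).

Suppose, say, that the column space of $A_1$ has no positive vector. It then has no non-zero non-negative vector either. Indeed, at a generic point any $d_1$ rows of $A_1$ are independent, so such a vector could be perturbed to a positive one. By Stiemke's theorem, $A_1'$ has a positive null vector. Hence $A'\omega=0$ for some positive $\omega$, which we scale so that $\sum\omega_j=1/2$.

The convex body $\{h:\|h\|\le R,\ \|A'h\|\le R^{1-p/d}\}$ has volume of order one. By (10), its first minimum with respect to $\mathbb Z^p$ is at least $R^{-o(1)}$. By Minkowski's second theorem, its last minimum is at most $R^{o(1)}$. Taking $R=K^{1-\epsilon}$, we obtain linearly independent $h_1,\dots,h_p\in\mathbb Z^p$ with

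$$\|h_i\|=o(K),\qquad \|A'h_i\|\le K^{(1-\epsilon)(1-p/d)+o(1)} .$$

Round $K\omega$ to a point $k^0$ of the lattice that they generate, and let

$$\mathcal S=\Big\{k^0+\sum_ic_ih_i:\ c_i\in\{0,1,2\}\Big\}.$$

For large $K$, every $k\in\mathcal S$ has positive entries, $|k|\le K$ and

$$t_k\le C|k|\,\|A'k\|\le K^{1+(1-\epsilon)(1-p/d)+o(1)} .$$

On indices with positive entries, $\eta_k$ is a quadratic polynomial in $k$ with Hessian $\Sigma$. It is determined by its values on the grid $\mathcal S$, so $\mathcal S$ is identifying. Letting $\epsilon\to0$ gives the upper bound.

If $d=1$, then $t_k=\tfrac12|A'k|\sum_jk_j|A_j|\ge c_\epsilon K^{2-p-\epsilon}$ for all $k\in\mathcal K$, by (10). This gives the equality. ∎

*Proof of Corollaries 1 and 2.* The stated rates follow from Theorem 2 and Lemma 1.

Indices with $|k|\le2$ have $t_k\le2\gamma$, and they identify $\Sigma$ in the regular model. In the zero-inflated model they determine the off-diagonal entries. If $p_1,p_2\ge2$, these give the diagonal. Indexing the cells by pairs, we have for $j\ne j'$ and $l\ne l'$

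$$\Sigma_{(j,l),(j,l)}=\Sigma_{(j,l),(j,l')}\,\Sigma_{(j,l),(j',l)}\big/\Sigma_{(j,l),(j',l')},$$

where the denominator is non-zero by genericity.

Conversely, first moments alone are never identifying, since $m$ can compensate for any change in $\Sigma$. If $\gamma_0>0$, all other indices have $t_k\ge2\gamma_0$. This proves Corollary 1 i) and Corollary 2 ii).

In the full-rank vector case, let $j$ be the cell with $\Gamma_{jj}=\gamma$, which is unique by genericity. In the regular model, changing $(m_j,\Sigma_{jj})$ by $(-s,2s)$ changes $\eta_k$ by $sk_j(k_j-1)$. So every identifying set contains an index with $k_j\ge2$. Such an index has $t_k>2\gamma$ unless it is $2e_j$.

All other moments used by VA have $t_k<2\gamma$, and $\chi$ is strictly decreasing on $[0,1]$. For $t>2\gamma$, both the optimal rate and the rate of their estimator are therefore $\varepsilon_{n,2e_j}$.

In the zero-inflated model, changing $(\alpha_j,m_j,\Sigma_{jj})$ by $(2s,-3s,2s)$ affects only the $\eta_k$ with $k_j\ge3$. The same argument then applies with $3e_j$ in place of $2e_j$. This proves Corollary 1 ii) and Corollary 2 i).

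For Corollary 1 iii), we have $t_k=(\sum_{j,l}k_{jl}u_jv_l)^2/2$. Change the largest entry of $u$, and adjust $m$ to keep the first moments fixed. This affects only indices with $|k|\ge2$ that meet the corresponding row, and these have $t_k\ge(u_{\max}+u_{\min})^2v_{\min}^2/2$. The same argument for $v$ completes the lower bound.

For the upper bound, let $o$ be the cell of smallest variance. Let $j$ range over the cells in its row and column, including $o$ itself. The indices $e_j$ and $e_o+e_j$ give the entries $\Sigma_{oj}$, which determine the rank-one Kronecker matrix $\Sigma$. Their largest threshold is the stated value. ∎
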